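\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newtcolorbox{algorithmbox}[1]{colback=blue!3,colframe=blue!40!black,
  title={#1},fonttitle=\bfseries}

\title{Projection-Free Linear Convergence from One Interior Ball:\\
An Algorithm and a Lower Bound for Tangent Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hazan showed that gradient and supporting-tangent queries minimize a smooth,
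strongly convex function at a linear rate, provided the feasible set has an
interior tangent ball at every boundary point. We determine how much of this
hypothesis is needed.

A single interior ball containing the minimizer suffices. The linear rate is
preserved, at an additive cost independent of the accuracy. More generally, on
any convex body we bound the number of exact tangent queries in terms of the
largest interior ball at each distance from the minimizer. In high enough
dimension, and under mild restrictions on the parameters, we prove a lower
bound for randomized algorithms that matches every geometric term up to a
constant. It follows that no weaker condition on these radii gives a
dimension-free linear rate, and that with only one ball the dependence on its
radius cannot be accelerated.
\end{abstract}

\section{Introduction}

Let $f$ be $\beta$-smooth and $\alpha$-strongly convex on a convex body
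$\K\subset\R^d$, with gradient norm at most $G$ and initial objective gap at
most $H_0$. A tangent query follows a segment until it leaves $\K$ and reports
a supporting hyperplane there. Hazan~\cite{hazan} proved that this operation
can replace projection when $\K$ is $\rho$-smooth, meaning that every boundary
point lies on a ball of radius $\rho$ inside $\K$. His method reaches error
$\eps$ with
\[
  O\!\left((\kappa+\Gamma)\log\frac{H_0}{\eps}\right)
  \quad\text{queries, where}\quad
  \kappa:=\frac\beta\alpha,\quad \Gamma:=\frac{G}{\alpha\rho}.
\]
It restores feasibility by projecting onto the ball at the current boundary
point, so it needs a ball wherever the iterates go.

We show that linear convergence only needs a ball at the solution. Suppose
that some ball of radius $\rho$ inside $\K$ contains the minimizer. The
algorithm is given $\rho$ but not the ball, and corners of $\K$ may accumulate
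at the minimizer. Then
\begin{equation}\label{eq:one-ball}
  O\!\left((\sqrt\kappa+\Gamma)\log\frac{H_0}{\eps}
     +\frac{H_0}{\alpha\rho^2}\right)
\end{equation}
gradient and tangent queries suffice for $\eps\le H_0/2$. On any convex body,
almost every boundary point lies on an interior ball of some positive
radius~\cite{mcmullen}.

Our lower bound shows that both terms of \eqref{eq:one-ball} involving $\rho$
are necessary. This holds for randomized algorithms computing a Euclidean
projection onto a polytope, provided $d\ge\Gamma+H_0/(\alpha\rho^2)$ and the
ratios $1/\Gamma$, $\alpha H_0/G^2$ and $\eps/H_0$ are below absolute
constants. Thus Hazan's term $\Gamma\log(H_0/\eps)$ is optimal under the
one-ball hypothesis.

Both bounds extend to minimizers that lie on no interior ball. If $\varrho(h)$
is the largest radius of an interior ball within distance $h$ of the
minimizer, the geometric cost of halving a gap $\Delta$ is of order
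\[
  \frac{G}{\alpha\,\varrho(\Delta/G)}
  +\frac{\Delta}{\alpha\,\varrho(\Delta/G)^2}.
\]
Under analogous restrictions, these costs add up over all scales in the worst
case. Hence a condition on $\varrho$ guarantees a dimension-free linear rate
exactly when it forces $\varrho(0)>0$.

\subsection{Related work}

Hazan~\cite{hazan} combines the local linear oracle of Garber and
Hazan~\cite{gh} with the tangent-plane repair of Levy and Krause~\cite{lk}.
Liu and Grimmer~\cite{lg} give accelerated gauge methods for smooth or strongly
convex sets, and Zhang and Lan~\cite{zl} give accelerated methods for smooth
functional constraints. These results use global regularity. Our hard sets are
polytopes, and our lower bound does not apply to globally $\rho$-smooth sets.

The closest precedent concerns unconstrained problems. Goujaud, Taylor and
Dieuleveut~\cite{gtd} show that the optimal first-order rate is $1/T$ for
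convex functions bounded above by a quadratic around their minimizers.
Grimmer~\cite{grimmer} analyzes subgradient methods under general upper growth
bounds. Lemma~\ref{lem:two} is a counterpart for sets of the basic inequality
in \cite{gtd}. Constraints add two difficulties. The algorithm must stay
feasible without knowing the normal at the optimum. The lower bound must hide
that normal, since it would reveal the solution of a projection problem.

For linear-optimization oracles, Dunn~\cite{dunn} obtained linear convergence
from a curvature condition at the solution. His condition bounds curvature
from below, whereas an interior ball bounds it from above. Lower bounds for
such oracles on smooth sets appear in \cite{gl,pokutta}. They do not cover
tangent queries.

We use several known techniques. The outer loop is the accelerated scheme of
Auslender and Teboulle~\cite{at}, with a two-point relative error condition in
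the spirit of Monteiro and Svaiter~\cite{ms}. Replacing projection by
perceptron-type steps toward a shrunken set is as in Garber and
Kretzu~\cite{gk}. The lower bound builds on the nested boxes of Nemirovski and
Yudin~\cite{ny} and the string-guessing analysis of Braun, Guzm\'an and
Pokutta~\cite{bgp}.

\section{Algorithm and Main Results}

Throughout, $\K\subset\R^d$ is a compact convex body and $f$ is differentiable
near $\K$. On $\K$ it is $\beta$-smooth and $\alpha$-strongly convex, with
$\norm{\nabla f}\le G$. Its minimizer over $\K$ is $x^\star$, with value
$f^\star$. We are given $x_0\in\K$ with $f(x_0)-f^\star\le H_0$. An
\emph{$\eps$-solution} is a point $x\in\K$ with $f(x)-f^\star\le\eps$.

A \emph{tangent query} $(p,w)$, with $p\in\K$, returns the last point $q$ of
$[p,w]\cap\K$. If $q\ne w$, it also returns a unit vector $n$ with
\begin{equation}\label{eq:tangent}
  \ip n{z-q}\le0\quad\text{for all }z\in\K,
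  \qquad\text{and}\qquad \ip n{w-q}\ge0.
\end{equation}
Such a vector exists, by separating $[q,w]$ from the interior of $\K$. The
second condition is automatic if $q\ne p$ or if the normal at $q$ is unique.
On smooth sets this is therefore the oracle of \cite{hazan}.

We measure the room around the minimizer by
\[
  \varrho_{\K}(h):=\max\{r:\ \B(c,r)\subseteq\K
     \text{ and }\norm{c-x^\star}\le r+h\text{ for some }c\}.
\]
The constraints are jointly convex in $(c,r,h)$, so $\varrho_{\K}$ is concave.
A \emph{profile} is a continuous, concave, nondecreasing function $\varrho$ on
$[0,H_0/G]$ that is positive for $h>0$. An instance \emph{has profile
$\varrho$} if $\varrho_{\K}\ge\varrho$ on this interval. The one-ball
hypothesis is the constant profile $\varrho\equiv\rho$. Put
\[
  L:=\left\lceil\log_2\frac{H_0}\eps\right\rceil,\qquad
  \Delta_k:=2^{-k}H_0,\qquad
  \rho_k:=\varrho(\Delta_k/G),\qquad
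  N_k:=\frac{G}{\alpha\rho_k}+\frac{\Delta_k}{\alpha\rho_k^2}.
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Given $\alpha,\beta,G,H_0$, a profile $\varrho$ and $0<\eps<H_0$, a
deterministic algorithm finds an $\eps$-solution of every instance with
profile $\varrho$ using
\[
  O\Bigl(\sum_{k=0}^{L-1}(\sqrt\kappa+N_k)\Bigr)
\]
gradient and tangent queries. It takes gradients only at feasible points, uses
no objective values, and performs $O(d)$ arithmetic operations per query.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge2$ and $0<\eps\le H_0/16$, and let $\varrho$ be a profile. Assume
\begin{equation}\label{eq:range}
  H_0\le10^{-4}\,G^2/\alpha,
  \qquad
  \varrho(H_0/G)\le10^{-4}\,G/\alpha.
\end{equation}
Suppose a randomized algorithm makes at most $T$ tangent queries and returns
an $\eps$-solution with probability at least $2/3$, for every instance with
profile $\varrho$ and every valid tangent oracle. Then
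\[
  T=\Omega\Bigl(\sum_{k=0}^{L-1}\min\{d,N_k\}\Bigr).
\]
This holds even if $\K$ is a polytope and $f(x)=\frac\alpha2\norm x^2$ is
known in advance.
\end{theorem}

The constants in both theorems are absolute. Condition \eqref{eq:range} only
costs constant factors: every instance has $f(x_0)-f^\star\le G^2/(2\alpha)$,
and every ball in $\K$ has radius at most $G/\alpha$.

\begin{corollary}\label{cor:main}
Assume \eqref{eq:range} and $\eps\le H_0/16$.
\begin{enumerate}[label=(\roman*)]
\item For $\varrho\equiv\rho$, the bound \eqref{eq:one-ball} holds. If
$d\ge\Gamma+H_0/(\alpha\rho^2)$, then
$\Omega(\Gamma\log(H_0/\eps)+H_0/(\alpha\rho^2))$ tangent queries are
necessary.
\item Fix $\alpha,\beta,G,H_0$ and $\varrho$. A query bound
$O(\log(1/\eps))$, uniform in $d$, is achievable if and only if
$\varrho(0)>0$.
\item If $\varrho(h)$ is proportional to $h^\gamma$ with $0<\gamma\le1$, the
best query bound uniform in $d$ is $\Theta(\eps^{-\gamma})$ as $\eps\to0$.
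\end{enumerate}
\end{corollary}

\begin{proof}
In (i), $N_k=\Gamma+2^{-k}H_0/(\alpha\rho^2)$. In (ii), $N_k$ is bounded if
$\varrho(0)>0$ and tends to infinity otherwise. In (iii),
$N_k=\Theta(\Delta_k^{-\gamma})$. Apply the two theorems.
\end{proof}

To prove Theorem~\ref{thm:upper}, we reduce optimization to a relaxed form of
projection and then implement it with three tangent queries.

\subsection{The outer reduction}

Fix $\rho>0$ and put $\ell:=\rho/32$. Let $\K_\rho$ be the union of all balls
of radius $\rho$ contained in $\K$. The algorithm moves in $\K$ but competes
only with points of $\K_\rho$.

A projection produces a feasible point, and it also moves closer to every
competitor. We assign these two tasks to different points $p$ and $v$, and
measure the pair against a competitor $u$ by
\[
  E_u(v,p):=\norm{v-u}^2+\norm{v-p}^2 .
\]

\begin{algorithmbox}{Relaxed projection oracle}
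Given $p\in\K$ and $w\in\R^d$, return one of the following.
\begin{itemize}
\item A \emph{cut}: a vector $m$ with $\norm m\le1$ and
$\ip m{w-u}\ge\ell/2$ for all $u\in\K_\rho$.
\item A \emph{pair} $(v^+,p^+)$ with $p^+\in\K$ and $\norm{v^+-p^+}<\ell/4$,
such that for all $u\in\K_\rho$,
\begin{align}
  E_u(v^+,p^+)&\le\norm{w-u}^2,\label{eq:P1}\\
  E_u(v^+,p^+)&\le\norm{w-u}^2-\norm{w-p^+}^2+\tfrac14\norm{p^+-p}^2.
  \label{eq:P2}
\end{align}
\end{itemize}
\end{algorithmbox}

\begin{proposition}[Halving the gap]\label{prop:outer}
Suppose $f(x_0)-f^\star\le\Delta$, and some $u\in\K_\rho$ satisfies
$f(u)-f^\star\le\Delta/8$. Then a $(\Delta/2)$-solution can be found with
\[
  O\!\left(\sqrt\kappa+\frac{G}{\alpha\rho}+\frac{\Delta}{\alpha\rho^2}\right)
\]
relaxed projections and gradients at feasible points. If $\K_\rho=\K$, the
last term can be omitted.
\end{proposition}

Pairs are used for accelerated steps, and cuts for perceptron steps. The
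scheme and its analysis are in Appendix~\ref{app:outer}.

\subsection{The three-tangent step}

Interior balls enter the analysis only through the next lemma. It says that
when two normals disagree, their halfspaces together leave slack at every
competitor.

\begin{lemma}[Two tangents]\label{lem:two}
Let $n,n'$ be unit vectors and $q,q'\in\R^d$. Suppose $\ip n{z-q}\le0$ and
$\ip{n'}{z-q'}\le0$ for all $z\in\K$. Then for every $u\in\K_\rho$,
\[
  \ip n{q-u}+\ip{n'}{q'-u}\ge\frac\rho4\norm{n-n'}^2.
\]
\end{lemma}

\begin{proof}
Let $u\in\B(c,\rho)\subseteq\K$ and $\theta:=\norm{n-n'}$. Both
$\ip n{q-c}$ and $\ip{n'}{q'-c}$ are at least $\rho$. The left side is
therefore at least $2\rho-\rho\norm{n+n'}$, and
$\norm{n+n'}=\sqrt{4-\theta^2}\le2-\theta^2/4$.
\end{proof}

\begin{algorithmbox}{Three-tangent step}
Given $p\in\K$ and $w\in\R^d$:
\begin{enumerate}
\item Query $(p,w)$. If $w\in\K$, return the pair $(w,w)$. Otherwise let
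$(q,n)$ be the answer.
\item Put $o:=w-\ell n$ and query $(p,o)$. If $o\notin\K$, let $n'$ be the
returned normal and return the cut $m:=(n+n')/2$.
\item Query $(o,w)$. The answer is a point $p^+=w-\mu n$, with
$0<\mu\le\ell$, and a normal $n'$. Put $m:=(n+n')/2$.
\item If $\norm{n-n'}\ge1/2$, return the cut $m$. Otherwise return the pair
$(w-\mu m,\ p^+)$.
\end{enumerate}
\end{algorithmbox}

\begin{lemma}\label{lem:step}
On every convex body, this step implements the relaxed projection oracle.
\end{lemma}

\begin{proof}
The case $w\in\K$ is immediate. Otherwise fix $u\in\K_\rho$ and write
$\theta:=\norm{n-n'}$. Then $\ip n{n'}=1-\theta^2/2$ and
$\norm m^2=1-\theta^2/4$. If the procedure stops in Step~2, set $\mu:=\ell$.

\paragraph{Cuts are valid.}
By \eqref{eq:tangent}, Lemma~\ref{lem:two} applies to $n$ at the point $w$ and
to $n'$ at the point $w-\mu n$. Since $\rho/4=8\ell$ and $\mu\le\ell$,
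\begin{equation}\label{eq:first}
  2\ip m{w-u}\ge\mu(1-\theta^2/2)+8\ell\theta^2\ge\mu+7\ell\theta^2.
\end{equation}
A cut is returned only if $\mu=\ell$ or $\theta\ge1/2$. In either case the
right side is at least $\ell$.

\paragraph{The first pair inequality.}
Now suppose a pair is returned, so $\theta<1/2$ and $v^+=w-\mu m$. Then
$\norm{v^+-p^+}=\mu\theta/2<\ell/4$. Expanding the squares gives
\begin{equation}\label{eq:energy}
  E_u(v^+,p^+)=\norm{w-u}^2-2\mu\ip m{w-u}+\mu^2.
\end{equation}
Together with \eqref{eq:first}, this proves \eqref{eq:P1}.

\paragraph{The error of the first tangent.}
Put $D:=\norm{p^+-p}$ and write $q-p^+=en+b$ with $b\perp n$. We have $e\ge0$
because $p^+\in\K$. Since $w-p^+$ is parallel to $n$ and $q\in[p,w]$, we also
have $\norm b\le D$. The halfspace at $p^+$ contains $q$, so
\[
  0\ge\ip{n'}{q-p^+}=e\ip n{n'}+\ip{n'-n}b\ge e/2-\theta D.
\]
Hence $e\le2\theta D$.

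\paragraph{The slack absorbs the error.}
Apply Lemma~\ref{lem:two} at the points $q$ and $p^+$. Using
$\ip n{w-q}=\mu-e$ and $\ip{n'}{w-p^+}=\mu(1-\theta^2/2)$, we obtain
\[
  2\ip m{w-u}\ge2\mu-2\theta D+7\ell\theta^2
  \ge2\mu-\frac{D^2}{7\ell}\ge2\mu-\frac{D^2}{4\mu}.
\]
Substituting in \eqref{eq:energy} proves \eqref{eq:P2}, since
$\mu=\norm{w-p^+}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Phase $k$ starts from a $\Delta_k$-solution and uses $\rho:=\rho_k/8$. By
concavity, $\varrho(\Delta_k/(8G))\ge\rho$. So some $u\in\K_\rho$ lies within
distance $\Delta_k/(8G)$ of $x^\star$, and $f(u)-f^\star\le\Delta_k/8$.
Proposition~\ref{prop:outer} and Lemma~\ref{lem:step} give a
$\Delta_{k+1}$-solution with $O(\sqrt\kappa+N_k)$ queries. Finally,
$\Delta_L\le\eps$.
\end{proof}

\paragraph{Smooth sets.}
If $\K$ is $\rho$-smooth, then $\K_\rho$ is convex and contains $\partial\K$,
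so it equals $\K$. The additive term in \eqref{eq:one-ball} then disappears,
and we recover the bound of \cite{hazan} with $\sqrt\kappa$ in place of
$\kappa$.

\paragraph{Unknown radius.}
In the one-ball case, try decreasing guesses for $\rho$, chosen so that the
query budget \eqref{eq:one-ball} doubles each time, and stop each run at its
budget. Within a constant multiple of \eqref{eq:one-ball} queries, some run
outputs an $\eps$-solution. Keeping the best output costs one objective value
per run.

\section{The lower bound}

Rescaling lengths and values leaves every $N_k$ unchanged, so assume
$\alpha=1$ and $G=2$. The objective is $f(w)=\frac12\norm w^2$. By
\eqref{eq:range}, both $H_0/2$ and $\varrho(H_0/2)$ are at most
$2\cdot10^{-4}$.

The minimizer will encode a sequence of random signs, divided into stages.
Stage $j$ has $s_j$ signs, and its facets have slope $\lambda_j$ at width
$r_j$ and depth $h_j$. The following choice of parameters is proved in
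Appendix~\ref{app:scales}.

\begin{lemma}[Scales]\label{lem:scales}
There are positive numbers $h_j,\lambda_j,r_j$ and integers
$1\le s_j\le d-1$, for $j=1,\dots,M$, such that
\begin{enumerate}[label=\textup{(S\arabic*)}]
\item $4\eps<h_j=\lambda_jr_j\le H_0/2$ and $s_jr_j\le\lambda_j/100$;
\item $r_{j+1}\le r_j/20$ and $\lambda_{j+1}\le\lambda_j/20$;
\item $\min\{\lambda_j,\lambda_j^2\}\le h_j/(32\varrho(h_j))$;
\item $S:=\sum_js_j=\Omega\bigl(\sum_{k<L}\min\{d,N_k\}\bigr)$.
\end{enumerate}
\end{lemma}

\subsection{The hard polytopes}

Write points as $w=(\xi,t)\in\R^{d-1}\times\R$. Let $\sigma_j\in\R^{d-1}$ have
independent uniform signs in its first $s_j$ coordinates and zeros elsewhere.
Starting from $z_0:=0$, define
\[
  z_j:=z_{j-1}+r_j\sigma_j,\qquad
  t_j:=\sqrt{1-\norm{z_j}^2},\qquad
  w_j:=(z_j,t_j),\qquad
  D_j(w):=\ip{w_j}w-1,
\]
where the last three definitions include $j=0$. Fix a polytope $P$ with
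$\B(0,3/2)\subseteq P\subseteq\B(0,2)$, and call its facets stage $0$. The
body $\K$ consists of the points of $P$ satisfying
\begin{align}
  D_{j-1}(w)&\ge\lambda_j\norm{\xi-z_j}_\infty-h_j/4
     &&(\text{stage }j=1,\dots,M),\label{eq:stage}\\
  D_M(w)&\ge0&&(\text{stage }M+1).\notag
\end{align}
Stage $j\le M$ has two halfspaces for each coordinate $i$. They depend only on
the signs of earlier stages and on $\sigma_{j,i}$.

By (S1), $\norm{z_j-z_{j-1}}\le\sqrt{h_j}/10$ and
$\norm{z_j-z_{j-1}}_1\le\lambda_j/100$. Also $\sqrt{h_j}\le\lambda_j/10$,
since $s_j\ge1$. Summing geometric series with (S2) gives
$\norm{z_i-z_{j-1}}\le\sqrt{h_j}/9$ for $i\ge j$. In particular
$t_j\in[0.99,1]$ and $|t_i-t_j|\le\norm{z_i-z_j}$. In the same way,
\begin{equation}\label{eq:estimates}
  \norm{w_M-w_{j-1}}\le\frac{\sqrt{h_j}}4\le\lambda_j,\quad
  \norm{z_M-z_j}_\infty\le\frac{r_j}{19},\quad
  \norm{z_j}_\infty\le2r_1,\quad
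  \norm{z_j}_1\le\frac{\lambda_1}{50}.
\end{equation}

A facet of stage $j+1$ carries all the signs of stage $j$ in its normal. The
next lemma keeps such facets out of reach until those signs are known.

\begin{lemma}[Later stages are hidden]\label{lem:hide}
Let $1\le j\le M$ and $w=(\xi,t)$. Suppose $D_{j-1}(w)\ge\lambda_jR-h_j/4$ for
some $R\ge\max\{r_j,\norm{\xi-z_j}_\infty\}$. Then $w$ satisfies stages
$j,\dots,M+1$.
\end{lemma}

\begin{proof}
Stage $j$ is immediate. Put $\chi:=t_{j-1}/t_j\le1.02$ and
$\zeta:=z_{j-1}-\chi z_j$, so that $w_{j-1}=\chi w_j+(\zeta,0)$. By
\eqref{eq:estimates},
\[
  |1-\chi|\le|t_j^2-t_{j-1}^2|
  =|\ip{z_j+z_{j-1}}{z_j-z_{j-1}}|\le4r_1\cdot\frac{\lambda_j}{100}.
\]
Since $r_1\lambda_1=h_1\le1$, it follows that
$\norm\zeta_1\le\lambda_j/100+|1-\chi|\,\norm{z_j}_1\le\lambda_j/50$. Using
$h_j\le\lambda_jR$ and $\ip{w_{j-1}}{w_j}\le1$,
\[
  \tfrac34\lambda_jR\le D_{j-1}(w)\le\ip{w_{j-1}}{w-w_j}
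  =\chi D_j(w)+\ip\zeta{\xi-z_j}\le\chi D_j(w)+\tfrac1{50}\lambda_jR.
\]
Thus $D_j(w)\ge\lambda_jR/2$, which finishes the proof if $j=M$. Otherwise
$2R\ge\max\{r_{j+1},\norm{\xi-z_{j+1}}_\infty\}$, and
$D_j(w)\ge\lambda_{j+1}\cdot2R$ by (S2). The hypothesis therefore holds for
$j+1$, and we conclude by induction.
\end{proof}

\begin{lemma}[Validity]\label{lem:valid}
For every choice of signs, the minimizer is $w_M$, the instance has profile
$\varrho$, and $\norm{\nabla f}\le2$ on $\K$. The point $x_0:=(0,1+H_0/2)$ is
feasible and has gap at most $H_0$.
\end{lemma}

\begin{proof}
The gradient bound follows from $P\subseteq\B(0,2)$. The point $x_0$ lies in
$P$ and satisfies Lemma~\ref{lem:hide} with $j=1$ and $R=r_1$, so it is
feasible.

\paragraph{The minimizer.}
A halfspace of stage $j\in\{1,\dots,M\}$ has the form $\phi\ge0$, where
\[
  \phi(w)=D_{j-1}(w)\pm\lambda_j(\xi_i-z_{j,i})+h_j/4 .
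\]
Since $D_{j-1}(w_M)=-\frac12\norm{w_M-w_{j-1}}^2$, \eqref{eq:estimates} gives
\[
  \phi(w_M)\ge h_j\left(\tfrac14-\tfrac1{32}-\tfrac1{19}\right)\ge h_j/8.
\]
Hence $w_M\in\K$. By stage $M+1$ it is the minimizer, with $f^\star=1/2$. The
gap at $x_0$ is $H_0/2+H_0^2/8\le H_0$.

\paragraph{The interior balls.}
Fix $h\in[0,H_0/2]$. It suffices to show that $\K$ contains the ball of radius
$\varrho(h)$ centered at $(1+h+\varrho(h))w_M$. This ball lies in $P$ and
satisfies stage $M+1$.

For $\phi$ as above, let $\nu:=\nabla\phi=w_{j-1}\pm\lambda_je_i$,
$a:=\ip\nu{w_M}$ and $b:=\norm{\nu-aw_M}$. By \eqref{eq:estimates},
\[
  a\ge1-h_j/32-2\lambda_jr_1\ge\tfrac12,
  \qquad b\le\norm{\nu-w_M}\le2\lambda_j.
\]
Therefore, by (S3),
\[
  \norm\nu-a=\sqrt{a^2+b^2}-a\le\min\{b,b^2\}\le\frac{h_j}{8\varrho(h_j)}.
\]
The minimum of $\phi$ over the ball is
\[
  \phi(w_M)+ha-\varrho(h)(\norm\nu-a)
  \ge\frac{h_j}8+\frac h2-\frac{h_j}{8}\cdot\frac{\varrho(h)}{\varrho(h_j)}.
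\]
This is nonnegative, because monotonicity and concavity give
$\varrho(h)/\varrho(h_j)\le\max\{1,h/h_j\}$.
\end{proof}

\subsection{The information in one tangent}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We run the algorithm on the random instance above, and show that it must
recover all $S$ signs while each query exposes at most two on average.

\paragraph{A solution determines all signs.}
Let $w=(\xi,t)$ be an $\eps$-solution. Convexity of $f$ at the unit vector
$w_{j-1}$ gives $D_{j-1}(w)\le f(w)-f^\star<h_j/4$. By \eqref{eq:stage},
$\norm{\xi-z_j}_\infty<r_j/2$. So $\sigma_{j,i}$ is the sign of
$\xi_i-z_{j-1,i}$ for every $i\le s_j$. By induction on $j$, a given point is
an $\eps$-solution for at most one choice of signs.

\paragraph{The oracle.}
List the halfspaces by stage, in a fixed order within each stage. For a query
$(p,w)$, define the \emph{exit time} of a halfspace $H$ to be $-1$ if
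$p\notin H$, to be $+\infty$ if $[p,w]\subseteq H$, and otherwise to be the
largest $\theta$ with $p+\theta(w-p)\in H$. If all exit times are infinite,
the oracle reports $w\in\K$. Otherwise it reports the halfspace of least exit
time, breaking ties by the list order. For $p\in\K$ this determines an answer
satisfying \eqref{eq:tangent}.

\paragraph{Exposing signs on demand.}
We compute each answer while exposing as few signs as possible. If all signs
are exposed, there is nothing to do. Otherwise let $j$ be the first stage with
an unexposed sign. The \emph{candidates} are the halfspaces of stages
$0,\dots,j$, where for each unexposed sign of stage $j$ we include the
halfspaces for both of its values.

Imposing both values of one sign forces $D_{j-1}\ge\lambda_jr_j-h_j/4$. By
Lemma~\ref{lem:hide}, every halfspace of a later stage therefore contains the
intersection of the candidates. Its exit time is at least the least exit time
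of a candidate, and it comes later in the list.

If all candidates have infinite exit time, then $w\in\K$. Otherwise take the
first candidate of least exit time. If it is a true constraint, it is the
oracle's answer. When this depends on an unexposed sign, expose that sign.
With conditional probability $1/2$ the candidate is true and the query is
answered. If it is false, recompute the candidates and repeat.

\paragraph{Counting.}
Each query exposes at most two signs in expectation, so the total number $X$
of exposed signs has $\mathbb E X\le2T$. Given the history and the algorithm's
coins, the remaining signs are uniform. If any remain, the output succeeds
with probability at most $1/2$. By Markov's inequality,
\[
  \frac23\le\frac12+\frac12\Pr(X=S)\le\frac12+\frac TS.
\]
Thus $T\ge S/6$, and (S4) completes the proof.
\end{proof}

\section{Conclusion}

For tangent queries, smoothness of the feasible set can be weakened to one
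interior ball at the minimizer. Among conditions on the profile, no further
weakening preserves a dimension-free linear rate. Global smoothness does help
at the start. For $\kappa=1$ and $H_0=10^{-4}G^2/\alpha$, reducing the gap
sixteenfold takes $O(\Gamma)$ queries on a smooth set. With only one ball it
takes $\Omega(\Gamma^2)$ queries, for large $\Gamma$ and $d\ge\Gamma^2$.

Our algorithm assumes exact tangents, and we have not analyzed an
implementation from membership queries. The lower bound does not cover
algorithms that also have a linear-optimization oracle.

\appendix

\section{The accelerated reduction}\label{app:outer}

\begin{proof}[Proof of Proposition~\ref{prop:outer}]
Set
\[
  N:=\left\lceil12\sqrt\kappa+\frac{2048\,G}{\alpha\rho}\right\rceil,\quad
  \eta:=\frac{16}{\alpha N(N+1)},\quad
  a_t:=\eta t,\quad A_t:=\frac{\eta t(t+1)}2,\quad \tau_t:=\frac{2}{t+1}.
\]
Then $\tau_t=a_t/A_t$, $A_N=8/\alpha$, $\beta\eta\le1/8$, and $a_tG\le\ell/4$
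for $t\le N$. Start with $x=v=p=x_0$ and $t=1$. While $t\le N$, compute
\[
  y:=(1-\tau_t)x+\tau_tp,\qquad g:=\nabla f(y),\qquad w:=v-a_tg,
\]
and call the oracle on $(p,w)$.
\begin{itemize}
\item If it returns a pair $(v^+,p^+)$, replace $(v,p)$ by this pair and $x$
by $x^+:=(1-\tau_t)x+\tau_tp^+$. Increase $t$ by one.
\item If it returns a cut $m$, replace $v$ by $v-\ell m/4$ and call the oracle
on $(p,v)$. Repeat this until a pair is returned, and replace $(v,p)$ by that
pair. Leave $x$ and $t$ unchanged.
\end{itemize}
The points $x,y,p$ are always feasible. We track the potential
\[
  \Psi:=2A_{t-1}\bigl(f(x)-f(u)\bigr)+E_u(v,p).
\]
By strong convexity, $\norm{x_0-x^\star}^2\le2\Delta/\alpha$ and
$\norm{u-x^\star}^2\le\Delta/(4\alpha)$. So initially
$\Psi=\norm{x_0-u}^2\le4\Delta/\alpha$.

\paragraph{Accelerated steps.}
Put $D:=\norm{p^+-p}$. Expanding \eqref{eq:P2} and using
$\norm{v-p}^2+\norm{v-p^+}^2\ge D^2/2$,
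\begin{align*}
  E_u(v^+,p^+)
  &\le\norm{v-u}^2-\norm{v-p^+}^2-2a_t\ip g{p^+-u}+D^2/4\\
  &\le E_u(v,p)-2a_t\ip g{p^+-u}-D^2/4.
\end{align*}
We have $x^+-y=\tau_t(p^+-p)$ and $A_t\tau_t^2\le2\eta$. Smoothness, followed
by convexity at $x$ and $u$, gives
\begin{align*}
  A_tf(x^+)
  &\le A_{t-1}\bigl(f(y)+\ip g{x-y}\bigr)
     +a_t\bigl(f(y)+\ip g{p^+-y}\bigr)+\beta\eta D^2\\
  &\le A_{t-1}f(x)+a_tf(u)+a_t\ip g{p^+-u}+D^2/8.
\end{align*}
Adding twice this inequality to the previous one shows that $\Psi$ does not
increase.

\paragraph{Cuts.}
Each cut is computed at a point within distance $\ell/4$ of $v$, so
$\ip m{v-u}\ge\ell/4$. The update therefore lowers $\norm{v-u}^2$ by at least
$\ell^2/16$, and every run of cuts is finite. By \eqref{eq:P1}, a run of $J$
cuts together with its closing pair lowers $\Psi$ by at least $J\ell^2/16$.

Since $\Psi\ge-2A_N\cdot\Delta/8=-2\Delta/\alpha$ at all times, there are at
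most $96\Delta/(\alpha\ell^2)$ cuts in total. The numbers of gradients and of
oracle calls are each at most $N$ plus twice the number of cuts. At
termination,
\[
  f(x)-f^\star\le\frac\Delta8+\frac{4\Delta/\alpha}{2A_N}\le\frac\Delta2.
\]

Finally, suppose $\K_\rho=\K$. A first cut would be valid against the
competitor $p$, giving $\ip m{v-p}\ge\ell/4$. This contradicts
$\norm{v-p}<\ell/4$, so no cut occurs.
\end{proof}

\section{The choice of scales}\label{app:scales}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
For $0<h\le H_0/2$, put $\omega(h):=h/(32\varrho(h))$ and
\[
  \lambda(h):=\min\Bigl\{\max\bigl\{\omega(h),\sqrt{\omega(h)}\bigr\},\
     10\sqrt{(d-1)h}\Bigr\},\quad
  r(h):=\frac h{\lambda(h)},\quad
  s(h):=\frac{\lambda(h)}{100\,r(h)}.
\]
By concavity $\omega$ is nondecreasing, and hence so is $\lambda$. The
function
\[
  r(h)=\max\Bigl\{\min\bigl\{32\varrho(h),\sqrt{32h\varrho(h)}\bigr\},\
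     \tfrac1{10}\sqrt{h/(d-1)}\Bigr\}
\]
is also nondecreasing. We have $\min\{\lambda,\lambda^2\}\le\omega$, and
\[
  s(h)=\min\Bigl\{d-1,\ \frac1{100}\max\Bigl\{\frac1{32\varrho(h)},
     \frac{h}{1024\varrho(h)^2}\Bigr\}\Bigr\}.
\]
Thus $s(h)\ge1$, because $\varrho(h)\le2\cdot10^{-4}$, and
$s(\Delta_k/2)=\Theta(\min\{d,N_k\})$.

Consider the scales $h=\Delta_k/2$ with $0\le k<L-3$. There is at least one,
and all exceed $4\eps$. Concavity gives $N_{k+1}\le2N_k$, so omitting the last
three indices changes $\sum_{k<L}\min\{d,N_k\}$ by at most a constant factor.

Select scales greedily. Take a remaining $h$ with the largest $s(h)$. Remove
every remaining $h'$ for which $r(h')/r(h)$ or $\lambda(h')/\lambda(h)$ lies
in $[1/20,20]$, including $h$ itself, and repeat.

For scales removed by the first test, $s(h')=h'/(100\,r(h')^2)$ is within a
factor $400$ of $h'/(100\,r(h)^2)$. The latter numbers are distinct terms of a
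geometric progression of ratio $2$, and each is at most $400\,s(h)$. So the
removed values $s(h')$ sum to $O(s(h))$. The second test is handled in the
same way, using $s(h')=\lambda(h')^2/(100\,h')$. The selected scales therefore
carry a constant fraction of the total of $s$.

List them as $h_1>\dots>h_M$, and set $\lambda_j:=\lambda(h_j)$,
$r_j:=r(h_j)$ and $s_j:=\lfloor s(h_j)\rfloor$. Properties (S1) and (S3) hold
by definition. Property (S2) follows from monotonicity and the removal rule,
and (S4) follows from $s_j\ge s(h_j)/2$.
\end{proof}

\end{document}
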